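# Dimension Limits for Online Optimization of Smoothed Piecewise Constant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad and Kanade showed that smoothed piecewise constant functions on $[0,1)$ can be optimized online with regret $\tilde O(\sqrt T)$ in logarithmic time per round, and with regret $\tilde O(T^{2/3})$ from bandit feedback. We determine how far these guarantees extend to $[0,1)^d$. With full information, the optimal total running time for regret $\tilde O(T^{1-\beta})$, where $\beta\le 1/2$, has exponent exactly $\max\{1,\beta\delta_d\}$. Here $\delta_d$ is the exponent of the offline problem of computing the depth of an arrangement of boxes. This equivalence is unconditional, and it gives polylogarithmic amortized time up to dimension four. With bandit feedback, regret $\tilde O(T^{2/3})$ is possible if and only if $d\le2$. For $d\ge3$, every algorithm has regret $T^{2/3}2^{\Omega(\sqrt{d\log T})}$, even against i.i.d. functions with one almost uniformly distributed discontinuity per axis.

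## 1 Introduction

In this paper, we ask what it costs to tune several parameters of an algorithm online. The performance of a combinatorial algorithm is often a piecewise constant function of its parameters (Gupta and Roughgarden, 2016), and an unrestricted adversary can use such functions to force linear regret. Cohen-Addad and Kanade (2016) therefore studied a *smoothed* adversary, whose $k-1$ discontinuities are drawn independently from densities bounded by $\sigma$. For a single parameter, they obtained regret $\tilde O(\sqrt T)$ in time $O(k\log(kT))$ per round with full information, and regret $\tilde O(\mathrm{poly}(k,\sigma)T^{2/3})$ with bandit feedback.

Section 2 of their paper states, with the proof deferred, that these results extend to functions constant on sub-hypercubes of $[0,1]^d$. The running time and the bandit regret are said to grow by a factor exponential in $d$. We read this as allowing any factor $(k\sigma\log T)^{O(d)}$, and we take the model to be the one in which each axis is cut as in one dimension.

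There is good reason to expect such an extension. When the cuts are independent, the expected payoff has bounded mixed derivatives. Sparse grids approximate such functions at the one-dimensional rate, up to logarithms (Smolyak, 1963). In particular, the usual lower bound of $T^{(d+1)/(d+2)}$ for Lipschitz bandits does not apply. We show that both extensions hold in small dimensions but fail in general. The bandit extension fails unconditionally, and the running time extension fails under the exponential time hypothesis.

### 1.1 Our Results

**Full information.** The problem $\mathrm{Depth}_d$ asks for the largest number of boxes with a common point, among $N$ given axis-parallel boxes in $\mathbb R^d$. Let $\delta_d$ be the infimum of the $a$ for which it has a bounded-error algorithm running in time $O(N^a)$.

Fix $k\ge2$ and $0<\beta\le1/2$. Let $\tau_d(\beta)$ be the infimum of the $a$ for which some learner has regret $\tilde O(T^{1-\beta})$ and expected total time $O(T^a)$ against every adversary with $\sigma\le T$. We prove (Corollary 3.8) that
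$$\tau_d(\beta)=\max\{1,\ \beta\,\delta_d\}.$$
The lower bound is a short reduction, and the work lies in showing that it is attained. For regret $\tilde O(\sqrt T)$, the whole game is no harder than reading the input and solving one offline instance with $\sqrt T$ boxes. Chan's algorithm for $\mathrm{Depth}_d$ then gives total time $\tilde O(T+T^{d/4})$, which is polylogarithmic per round for $d\le4$. Amortized time $T^{o(1)}$ is possible in dimension $d$ exactly when $\delta_d\le2$.

Stronger smoothing does not remove the dependence on $d$. For every constant $\sigma>1$, total time $C(d)T^{o(d)}$ would refute the randomized exponential time hypothesis (Theorem 3.2).

**Bandit feedback.** For every $d\ge3$, $k\ge2$ and $\sigma>1$, and all large $T$, every learner has regret at least
$$T^{2/3}\cdot 2^{\sqrt{d\log_2T}/100}$$
against some adversary (Theorem 4.3). This holds regardless of running time, and the second factor exceeds every power of $\log T$. Dimension three is the first in which this can happen: for $d=2$ we obtain regret $\tilde O((k\sigma)^{2/3}T^{2/3})$ (Theorem 4.4).

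### 1.2 Related Work

Apart from Cohen-Addad and Kanade (2016), the closest work is that of Balcan, Dick and Vitercik (2018) on the larger class of dispersed functions. They obtain bandit regret $\tilde O(T^{(d+1)/(d+2)})$, which is $\tilde O(T^{3/4})$ in the plane. Their full-information algorithm spends time in each round on every piece of the cumulative payoff, and here there can be $\Theta(T^d)$ pieces.

Online learning is often reduced to offline optimization by perturbing the leader (Kalai and Vempala, 2005; Block, Rakhlin and Simchowitz, 2023), although there is no efficient reduction in general (Hazan and Koren, 2016). To match exponents we can afford only $T^{o(1)}$ offline calls of the largest size. We borrow the idea of small pools of experts at nested time scales from Peng and Zhang (2023) and Peng and Rubinstein (2023), who use it to save memory. Our bound on the pool size is a variant of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

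Chan (2013) solves $\mathrm{Depth}_d$ in time $O(N^{d/2})$ for $d\ge3$. Theorem 3.2 adapts his reduction from clique (Chan, 2010). Gorbachev and Künnemann (2023) derived $\delta_5\ge20/9$ from the hyperclique hypothesis, but refutations of that hypothesis have since appeared (Fischer, 2026; Chan et al., 2026). Our equivalence holds whatever the value of $\delta_d$.

The bandit lower bound combines the hidden bump of Kleinberg (2004) with three other ideas:

- Approximation error can conceal many spikes in a low-dimensional space (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020).
- Informative actions can be made expensive (see, e.g., Hao, Lattimore and Wang, 2020).
- Alternating, decaying weights on a tree nearly solve a sparse linear system (see, e.g., Guruswami, Manohar and Mosheiff, 2022).

The planar upper bound uses the information ratio (Russo and Van Roy, 2016), minimax duality as in Bubeck et al. (2015), and inverse gap weighting (Abe and Long, 1999).

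### 1.3 Discussion

A sparse grid reconstructs the payoff at one point from payoffs at distant points, and a bandit learner has to pay to visit them. In the plane, these points can be moved to places that are nearly as good as the target. In three dimensions, the adversary can use two coordinates to confine the learner to a set where no such reconstruction exists.

We do not prove a matching bandit upper bound for $d\ge3$, and our planar bandit learner is not computationally efficient. The exact formula for $\tau_d$ uses values of $\sigma$ that grow with $T$. For constant $\sigma$ we have only the upper bound and Theorem 3.2.

## 2 Setting

The decision space is $[0,1)^d$. Before play begins, the adversary specifies each $f_t$ as follows.

1. For each axis, it chooses $k-1$ distributions on $(0,1)$ with densities at most $\sigma$.
2. It chooses a table of $k^d$ values in $[0,1]$.
3. Nature draws one *cut* from each distribution, independently of all other draws.
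4. The cuts divide $[0,1)^d$ into $k^d$ half-open boxes, on which $f_t$ takes the tabulated values.

The learner plays $x_t$ and then sees $f_t$ (full information) or only $f_t(x_t)$ (bandit). Its regret is
$$\mathbb E\Big[\max_x\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)\Big].$$
We write $\mu_t=\mathbb Ef_t$. In lower bounds we let the adversary randomize, since some fixed outcome of its choices gives at least the average regret. If the $f_t$ are i.i.d. with mean $\mu$, the regret is at least $\mathbb E\sum_t(\max\mu-\mu(x_t))$. Running times refer to a word RAM that reads real inputs through their binary digits.

We begin with two observations. Let $\mathcal G_n=\{0,1/n,\dots,(n-1)/n\}^d$.

**Observation 2.1.** *For every $n$,*
$$\mathbb E\max_x\sum_tf_t(x)\le\max_{x\in\mathcal G_n}\sum_t\mu_t(x)+\frac{dk\sigma T}{n}+\sqrt{\frac{dT\ln n}{2}}.$$

*Proof.* For $x\in\mathcal G_n$, let $\bar f_t(x)$ be the maximum of $f_t$ on $x+[0,1/n)^d$. It equals $f_t(x)$ unless a cut meets this cube, so $\mathbb E\bar f_t(x)\le\mu_t(x)+dk\sigma/n$. Apply Hoeffding's maximal inequality to the $n^d$ sums $\sum_t\bar f_t(x)$. ∎

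For $u:[0,1]\to\mathbb R$, let $\|u\|$ be the larger of $\sup|u|$ and the Lipschitz constant of $u$. For a function of several variables, let
$$\|\phi\|=\inf\Big\{\sum_\nu\prod_i\|u_{\nu,i}\|\ :\ \phi(x)=\sum_\nu\prod_iu_{\nu,i}(x_i)\Big\},$$
where the sums are finite. This norm bounds $\sup|\phi|$ and the Lipschitz constant of $\phi$ in each variable. It is submultiplicative for products of functions of disjoint sets of variables.

**Observation 2.2.** *Let $\sigma>1$, $\alpha=\min\{1,\sigma-1\}/2$ and $\kappa=(\alpha/3)^d/4$. If $\|\phi\|\le\kappa$, then a randomized adversary with $k=2$ can make the $f_t$ i.i.d. and $\{0,1\}$-valued, with mean $1/2+\phi$.*

*Proof.* Call a function *admissible* if it is the constant $1$ or the distribution function of a density on $(0,1)$ bounded by $\sigma$. Suppose $\|u\|\le1$, and put $c=u(1)-u(0)$. The function
$$G(x)=x+\alpha\big(u(x)-u(0)-cx\big)$$
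has $G(0)=0$, $G(1)=1$ and slope in $[1-2\alpha,1+2\alpha]$, so it is admissible. Hence $u=u(0)+(c-1/\alpha)x+G/\alpha$ is a combination of admissible functions whose coefficients have absolute sum at most $3/\alpha$.

Expanding a representation of $\phi$ of cost at most $2\kappa$ gives $\phi=\sum_\nu c_\nu\prod_iG_{\nu,i}(x_i)$, with admissible factors and $\sum|c_\nu|\le1/2$. Each product is the mean of the indicator of an orthant with independent cuts, ignoring the axes whose factor is $1$.

With probability $|c_\nu|$, the adversary uses this indicator if $c_\nu>0$, and its complement if $c_\nu<0$. It uses the constant $1$ with probability $1/2-\sum_{c_\nu<0}|c_\nu|$, and the constant $0$ otherwise. The mean is $1/2+\phi$. ∎

## 3 Full Information Setting

Section 3.1 gives the lower bounds. Section 3.2 describes a matching algorithm and bounds its regret, and Section 3.3 implements it. Except in Theorem 3.2, $d$ and $k$ are constants, $\sigma\le T$, and $\tilde O$ hides powers of a logarithm that may depend on $d$.

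### 3.1 Lower Bounds on the Running Time

**Theorem 3.1.** *For $0<\beta\le1/2$, we have $\tau_d(\beta)\ge\max\{1,\beta\delta_d\}$.*

*Proof.* Playing $T$ rounds takes time at least $T$. Now suppose a learner has regret $\tilde O(T^{1-\beta})$ and expected time $O(T^a)$.

Take $N$ closed boxes $\prod_i[l_i,u_i]$ of maximum depth $D^*$. After sorting, we may assume that their coordinates lie in $\{1,\dots,2N\}$. Let $M\in(2N,4N]$ be a power of two. Let $G_j$ be the distribution function of the uniform law on $((j-1)/M,j/M)$. For $\xi$ uniform in $[0,1)$, we have $G_j(x)=\Pr[\lfloor Mx+\xi\rfloor\ge j]$. Thus, for $\xi$ uniform in $[0,1)^d$,
$$\phi(x):=\sum_{\text{boxes}}\prod_i\big(G_{l_i}(x_i)-G_{u_i+1}(x_i)\big)=\mathbb E_\xi\,\mathrm{depth}(\lfloor Mx+\xi\rfloor).$$
In particular, $\max\phi=D^*$.

In each round, choose uniformly one of the $2^dN$ signed products in the expansion of $\phi$. Use the corresponding random orthant if the sign is positive, and its complement otherwise. This adversary has $\sigma=M$ and mean $1/2+\phi/(2^dN)$.

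Choose $T=\tilde O(N^{1/\beta})$ so that $T\ge M$ and the regret is at most $T/(10\cdot2^dN)$. For a uniformly random round $t$, the point $z=\lfloor Mx_t+\xi\rfloor$ satisfies $\mathbb E[D^*-\mathrm{depth}(z)]\le1/10$. Depths are integers, so $z$ is a deepest point with probability at least $9/10$. Stopping the simulation at ten times its expected time bound gives a bounded-error algorithm for $\mathrm{Depth}_d$ with time $\tilde O(N^{a/\beta})$. Therefore $a\ge\beta\delta_d$. ∎

**Theorem 3.2.** *Fix $k=2$, $\sigma>1$ and $\beta>0$. Suppose a learner has regret at most $C(d)T^{1-\beta}$ and expected total time $C(d)T^{o(d)}$, for a computable function $C$. Then the randomized exponential time hypothesis is false.*

*Proof.* We may take $\sigma$ rational. Consider a graph on $\{0,\dots,m-1\}$, with $m$ a power of two. Let $u_v$ be the piecewise linear function that is $1$ at $v/m$, is $0$ at the other points $v'/m$, and is constant on $[1-1/m,1]$. Then $\sum_vu_v=1$ and $\|u_v\|\le m$.

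Round each coordinate $x_i$ independently, choosing vertex $v$ with probability $u_v(x_i)$. The expected number of pairs of coordinates rounded to adjacent vertices is
$$\phi(x)=\sum_{i<j}\ \sum_{(v,v')\text{ adjacent}}u_v(x_i)u_{v'}(x_j),$$
and $\|\phi\|\le d^2m^4$. The proof of Observation 2.2 gives an explicit adversary with mean $1/2+\kappa\phi/(d^2m^4)$. It can be simulated in time $2^{O(d)}\mathrm{poly}(m)$ per round.

If the graph has a $d$-clique, then $\max\phi=\binom d2$. As in the previous proof, for a suitable $T=C'(d)m^{4/\beta}$, rounding a random $x_t$ finds a $d$-clique with probability at least $9/10$. This takes time $C''(d)m^{o(d)}$. By Chen et al. (2006), such an algorithm for $d$-clique yields a subexponential algorithm for 3-SAT. ∎

### 3.2 A Matching No-Regret Algorithm

Let $n=2^L$ be the least power of two with $n\ge kT^2$. By Observation 2.1, competing only with $\mathcal G_n$ costs $\tilde O(\sqrt T)$ in regret. Rounding payoffs to multiples of $1/n$ costs at most $1$. For the rest of this section, we fix the rounded functions $f_t$ and regard them as functions on $\{0,\dots,n-1\}^d$. The algorithm has three ingredients.

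*Hedge.* With $M$ experts and $\ell$ rounds, the randomized exponentially weighted forecaster has realized regret at most $\sqrt{\ell\ln M/2}+\sqrt{\ell\ln(1/p)/2}$ with probability at least $1-p$ (Cesa-Bianchi and Lugosi, 2006, Chapter 4). For $M\le n^d+1$ and $p=T^{-3}$, this is at most $C_1\sqrt{L\ell}$, where $C_1$ depends only on $d$.

*Tournaments.* Place $0,\dots,n-1$ in order at the leaves of a complete binary tree. At each internal node, a fair coin decides whether the winner of the left or the right subtree advances. The *score* $\mathrm{sc}(y)\in\{0,\dots,L\}$ is the number of matches that $y$ wins. The leaf with score $L$ is the *champion*.

*Rounding.* Given a sum $F$ of payoff functions and a number $r>0$, Lemma 3.4 below deterministically constructs a simpler function $\tilde F$ with $F-r\le\tilde F\le F$.

Put $b=(4dL)^2$, and let $H$ be least with $b^H\ge T$. Extend the sequence by zero functions to length $b^H$. For each $h\le H$, divide time into consecutive *windows* of length $b^h$. A window of level $h$ consists of $b$ windows of level $h-1$, which we call its *blocks*. Every level proposes a point in every round.

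> **Algorithm 1**
>
> **input:** an integer $\Lambda\ge C_1b\sqrt L$. **set** $r_h=\Lambda b^{h/2}$.
>
> Level $0$ always proposes the origin. The learner plays the proposal of level $H$.
>
> At the start of each of its windows, level $h\ge1$ sets $r=r_{h-1}$, draws $d$ independent tournaments, and sets $Z(x)=3r\sum_i\mathrm{sc}_i(x_i)$.
>
> **for** blocks $j=1,\dots,b$ of the window **do**
>
> 1. Let $F_{j-1}$ be the sum of the payoff functions in the first $j-1$ blocks. Round it to $\tilde F_{j-1}$ with accuracy $r$.
> 2. Compute the pool $P_j=\{x:\tilde F_{j-1}(x)+Z(x)\ge\max(\tilde F_{j-1}+Z)-2r\}$.
> 3. During block $j$, propose the choice of a fresh copy of Hedge. Its experts are the points of $P_j$ and one more expert who follows level $h-1$.

A point outside the pool trails the perturbed leader by more than $r$. During one block it can gain at most $r$ on level $h-1$. This is why it can be ignored until the next block.

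**Theorem 3.3.** *Algorithm 1 has regret $\tilde O(\Lambda\sqrt T)$.*

*Proof.* There are $\tilde O(T)$ copies of Hedge, so all of them meet their bound except with probability $\tilde O(T^{-2})$. On this event, we show by induction that level $h$ has realized regret at most $r_h$ on each of its windows. For $h=0$ this holds because $r_0\ge1$.

Fix a window of level $h\ge1$, and let $V_j=\max(F_j+Z)$ and $g_j=F_j-F_{j-1}$. Let $A_j$ and $A'_j$ be the payoffs of levels $h$ and $h-1$ in block $j$. Since $C_1\sqrt{Lb^{h-1}}\le r/b$, Hedge gives
$$\max\Big\{A'_j,\ \max_{x\in P_j}g_j(x)\Big\}\le A_j+r/b.$$
If $x\in P_j$, it follows that $F_j(x)+Z(x)\le V_{j-1}+A_j+r/b$. If $x\notin P_j$, then
$$F_{j-1}(x)+Z(x)\le\tilde F_{j-1}(x)+Z(x)+r<V_{j-1}-r,$$
while $g_j(x)\le A'_j+r$ by induction. So the same bound holds, and $V_j\le V_{j-1}+A_j+r/b$.

Since $Z\ge0$ and $V_0=3dLr$, summing over $j$ gives
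$$\max F_b-\sum_jA_j\le3dLr+r\le\sqrt b\,r=r_h.$$
This completes the induction. Finally, $r_H\le\Lambda\sqrt{bT}$. ∎

### 3.3 Computing the Pools Efficiently

A *dyadic box* is a product of dyadic intervals. Every grid point lies in exactly $D=(L+1)^d$ of them.

**Lemma 3.4.** *Let $F$ be a sum of at most $\ell$ payoff functions. In time $\tilde O(\ell+\ell/r)$, one can construct a multiset of $\tilde O(\ell/r)$ boxes such that $\tilde F=(r/D)\cdot\mathrm{depth}$ satisfies $F-r\le\tilde F\le F$.*

*Proof.* Each piece of each $f_t$ is a disjoint union of at most $(2L)^d$ dyadic boxes. Collecting terms gives $F=\sum_Bc_B\mathbf 1_B$, with $c_B\ge0$ and $\sum_Bc_B\le(2kL)^d\ell$. Take $\lfloor Dc_B/r\rfloor$ copies of $B$. At any point, each of the $D$ boxes containing it contributes an error between $0$ and $r/D$. ∎

**Lemma 3.5.** *Each pool has expected size at most $D$.*

*Proof.* The function $\tilde F=\tilde F_{j-1}$ does not depend on the tournaments. Let $\omega$ be an outcome of all their coins, and let $x$ belong to the resulting pool.

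On each axis $i$ where $x_i$ is not the champion, flip the coin of the match that $x_i$ loses. Let $t_i\in\{1,\dots,L\}$ be the height of that match, and put $t_i=0$ on the other axes. Call the new outcome $\omega'$.

A flip exchanges the scores of $x_i$ and the leaf that beat it, and changes no other score. So the score of $x_i$ rises by at least one, and no other score rises. Suppose $y\ne x$ agrees with $x$ on the axes with $t_i=0$. Then $Z(x)-Z(y)$ rises by at least $3r$, whereas $x$ previously trailed $y$ by at most $2r$.

Under $\omega'$, therefore, $x$ is the unique maximizer of $\tilde F+Z$ among the points whose coordinates are champions on the axes with $t_i=0$. Thus $(\omega',t_1,\dots,t_d)$ determines $x$. It then determines the flipped coins, and hence $\omega$. This injection shows that the number of pairs $(\omega,x)$ is at most $(L+1)^d$ times the number of outcomes. ∎

**Lemma 3.6.** *Suppose $\tilde F$ is given by $N$ boxes. The pool $P$ can be listed with $\tilde O(|P|)$ calls to $\mathrm{Depth}_d$. Each call has $\tilde O(N+1)$ boxes and takes time $\tilde O(N+1)$ to prepare.*

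*Proof.* We draw coins only when needed and store them in a dictionary. The largest score in a dyadic interval belongs to the winner of its subtree, and can be found by inspecting $O(L)$ coins. So the largest score in any interval can be found in time $\tilde O(1)$.

One call computes $\max_B(\tilde F+Z)$ for any box $B$, as follows. Clip the $N$ boxes to $B$. Their endpoints divide each side of $B$ into at most $2N+1$ intervals of integers, and $\tilde F$ is constant on products of these intervals. For each such interval $I$ on axis $i$, add $3D\max_I\mathrm{sc}_i$ copies of the slab $B\cap\{x_i\in I\}$. Since $Z$ is a sum over the axes, the maximum depth multiplied by $r/D$ is the required value.

First compute the global maximum. Then bisect the grid recursively, one axis at a time, and discard any box whose maximum is more than $2r$ below the global one. Every retained box contains a point of $P$, and the recursion has depth $dL$. ∎

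**Theorem 3.7.** *Suppose $\mathrm{Depth}_d$ has a bounded-error algorithm running in time $O(N^a)$. For every $R\in[\sqrt T,T]$, regret $\tilde O(R)$ is achievable in expected total time $\tilde O(T+(T/R)^a)$.*

*Proof.* Take $\Lambda=\lceil C_1b\sqrt L\,R/\sqrt T\rceil$. Theorem 3.3 gives the regret bound.

By Lemma 3.5, the copies of Hedge take expected time $\tilde O(1)$ per round. Level $h$ computes $\tilde O(Tb^{-h})$ pools. Each uses at most $b^h$ payoff functions, which Lemma 3.4 reduces to $\tilde O(b^{h/2}/\Lambda)$ boxes. By Lemmas 3.5 and 3.6, the expected cost of level $h$ is
$$\tilde O\big(T+Tb^{-h}(b^{h/2}/\Lambda)^a\big).$$
If $a\le2$, this is $\tilde O(T)$. If $a>2$, the second term is largest at $h=H$, where it is $\tilde O((T/R)^a)$. There are $O(\log T)$ levels.

It remains to account for errors. Repeat each depth computation $O(\log T)$ times and take the majority answer, and run Hedge with $O(\log T)$ bits of precision. The execution then differs from the ideal one with probability at most $T^{-c}$, for any constant $c$ we choose. Its worst-case time is polynomial in $T$, so this event adds $O(1)$ to the expected time and to the regret. ∎

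Combining Theorems 3.1 and 3.7, and using the algorithm of Chan (2013) for the second statement, we obtain the following.

**Corollary 3.8.** *For every $d$ and $0<\beta\le1/2$, we have $\tau_d(\beta)=\max\{1,\beta\delta_d\}$. Regret $\tilde O(\sqrt T)$ is achievable in expected total time $\tilde O(T+T^{d/4})$.*

## 4 Bandit Setting

Call a finite set $S$ *$W$-isolated* if, for every $s\in S$, there is a function $\varphi_s$ with $\|\varphi_s\|\le W$ that equals $1$ at $s$ and $0$ on the rest of $S$. On a line, this forces $W=\Omega(|S|)$. Section 4.1 constructs planar sets for which $W$ is much smaller than $|S|$. Section 4.2 turns the ratio $|S|/W$ into regret, using one more coordinate. Section 4.3 shows that the extra coordinate is necessary.

### 4.1 Large Isolated Sets in the Plane

**Lemma 4.1.** *Let $g$ be a sufficiently large integer, and put $K=2^g$, $m=2^{3g^2}$ and $N=Km^2$. There is a $40m^2$-isolated set of $N/2$ points in $[0,1)^2$ whose pairwise $\ell_\infty$ distances are at least $1/(8N)$.*

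With norm $O(m^2)$, we can raise a strip or a square that holds about $K$ points. We cancel each unwanted value by moving two other regions half as far in the opposite direction. After $g$ steps the remaining errors have size $1/K$, which is small enough to remove point by point.

*Proof.* Draw $N$ independent uniform *words* $(a,a',b,b')\in\{0,\dots,m-1\}^4$. Different draws count as different words. A *cell* is a subset of $\{0,\dots,m-1\}^4$ of one of three kinds:

- a *column* fixes $(a,a')$;
- a *row* fixes $(b,b')$;
- a *square* fixes $(a,b)$.

Each cell has $m^2$ elements, and two distinct cells share at most $m$. A cell receives $K$ words on average. By the Chernoff bound, every cell receives at most $2K$ words, except with probability at most $3m^2e^{-K/3}=o(1)$ as $g\to\infty$.

*Step 1: exploration.* Fix a word $s$, called the root, and explore breadth first. The root has depth $0$, and its *new cells* are its column and its row. For each word of depth $t<g$, open its two new cells. Every undiscovered word in an opened cell is discovered and given depth $t+1$. Its *new cells* are its other two cells, and its *fresh digits* are the two digits not fixed by the opened cell.

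A *clash* occurs if a fresh digit equals the digit in the same position of a previously discovered word. Put $M=2(4K)^g$. Call $s$ *good* if there is no clash among the first $M$ discovered words. If every cell has at most $2K$ words, the whole exploration discovers at most $M$ words.

When a cell is opened, first reveal which undiscovered words lie in it, and then reveal their digits one word at a time. Until the first clash, each of the first $M$ words after the root is conditionally uniform on the opened cell, minus at most $2M$ other cells opened earlier. This leaves at least $m^2-2Mm\ge m^2/2$ possibilities, of which at most $2Mm$ cause a clash. Hence
$$\Pr[s\text{ is not good}]\le4M^2/m=2^{-g^2+4g+4}=o(1).$$
We can therefore fix an outcome in which every cell has at most $2K$ words and at least $N/2$ words are good.

*Step 2: weights.* Let $s$ be good. Each new cell of a word other than $s$ fixes one of that word's fresh digits, so it contains no previously discovered word. Consequently all new cells are distinct, and none is the square of $s$.

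Give weight $(-1)^t2^{-t-1}$ to both new cells of every word of depth $t<g$. Give weight zero to all other cells. The total weight of the three cells containing a word is then:

- $1$ for the root;
- $(-1)^{t-1}2^{-t}+2(-1)^t2^{-t-1}=0$ for a word of depth $t$ with $0<t<g$;
- $\pm1/K$ for a word of depth $g$;
- $0$ for an undiscovered word.

Thus, as functions on the $N$ words,
$$\mathbf 1_{\{s\}}=w_{\rm col}(a,a')+w_{\rm row}(b,b')+w_{\rm sq}(a,b)+w_{\rm err}.\tag{1}$$
The first three terms are bounded by $1/2$ in absolute value, and the last by $1/K$.

*Step 3: placement.* Number the words in each column by distinct integers $c\in\{0,\dots,2K-1\}$. Place each word at
$$x=\frac am+\frac{a'}{2m^2}+\frac c{8N},\qquad y=\frac bm+\frac{b'}{2m^2}.$$
The $x$-coordinates of two words differ by at least $1/(8N)$. They differ by at least $1/(4m^2)$ if the pairs $(a,a')$ differ, and by at least $1/(2m)$ if the digits $a$ differ. The last two statements also hold for $y$, with $(b,b')$ and $b$.

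Suppose a function on a finite subset of $[0,1]$ is bounded by $B$ in absolute value, and takes equal values at points closer than $\delta\le1$. Linear interpolation extends it to $[0,1]$ with norm at most $2B/\delta$. So $w_{\rm col}$ and $w_{\rm row}$ extend with norm at most $4m^2$ each. Viewed as a function of $x$, the term $w_{\rm err}$ extends with norm at most $16N/K=16m^2$.

It remains to extend $w_{\rm sq}$. Every square of nonzero weight is a new cell of a word discovered through a column or through a row. Squares of the first kind have distinct digits $b$, since these digits are fresh. Their contribution to $w_{\rm sq}$ therefore has the form
$$w(b)\,\mathbf 1[a=\pi(b)]=\mathbb E_\xi\big[\xi(a)\cdot w(b)\xi(\pi(b))\big],$$
where $|w|\le1/2$, $\pi$ is a map on digits, and $\xi$ is uniform in $\{-1,1\}^m$. For each $\xi$, the two factors extend to functions of $x$ and of $y$ with norms at most $4m$ and $2m$. So this contribution extends with norm at most $8m^2$. Squares of the second kind have distinct digits $a$, and the same bound applies.

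Adding the extensions of the terms of (1) gives $\varphi_s$, with $\|\varphi_s\|\le40m^2$. Let $S$ consist of $N/2$ good words. ∎

### 4.2 Lower Bound in Three or More Dimensions

**Lemma 4.2.** *Let $d\ge2$ and $\sigma>1$, and let $\kappa$ be as in Observation 2.2. Let $S\subset[0,1)^{d-1}$ be a $W$-isolated set of $n$ points with pairwise $\ell_\infty$ distances at least $2\rho$, where $\rho\le1$. If*
$$T\ge\kappa^{-2}d^6n^7W^5\rho^{-3(d-1)},\tag{2}$$
*then every bandit learner has regret at least $\frac1{34}(\kappa n/W)^{1/3}T^{2/3}$ against some i.i.d. adversary with $k=2$.*

*Proof.* Write points as $(p,z)$, with $p\in[0,1)^{d-1}$. We first construct a penalty for leaving $S$. Let
$$\zeta_s(p)=\prod_i\big(1-|p_i-s_i|/\rho\big)_+,\qquad\chi_s=\mathbf 1[\zeta_s>0],\qquad\Pi=1-\sum_{s\in S}\zeta_s.$$
The sets $\{\zeta_s>0\}$ are disjoint. So $0\le\Pi\le1$ and $\Pi$ vanishes on $S$. Also $\|\Pi\|\le2n\rho^{-(d-1)}$.

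Put $A=dW$. We claim that
$$|\varphi_s-\chi_s|\le A\Pi,\qquad\text{and hence}\qquad\sum_s\varphi_s^2\le2+2nA^2\Pi.\tag{3}$$
If $\zeta_{s'}(p)>0$ for some $s'$, then $\chi_s(p)=\varphi_s(s')$ and $\Pi(p)\ge\|p-s'\|_\infty$, so the claim follows from the Lipschitz bound on $\varphi_s$. Otherwise $\Pi(p)=1$, and it follows from $|\varphi_s|\le W$.

Set
$$Q_0=\Big(\frac{9\kappa^2T}{nW^2}\Big)^{1/3},\qquad Q=\lceil Q_0\rceil,\qquad\epsilon=\frac\kappa{4WQ},\qquad\Delta=\frac{\kappa\rho^{d-1}}{4n}.$$
Condition (2) gives $Q_0\ge2d^2n^2W\rho^{-(d-1)}$, which is at least $8$ because $W\ge1$. It follows that
$$2nA^2\epsilon\le\Delta,\qquad144\,\epsilon^2T\le nQ.\tag{4}$$

For $j=1,\dots,Q$, let $\psi_j$ be the symmetric tent of height $1$ on $((j-1)/Q,j/Q)$, so that $\|\psi_j\|=2Q$. Define a null mean $\mu_0$ and $nQ$ alternatives, indexed by $\theta=(s,j)$:
$$\mu_0(p,z)=\tfrac12-\Delta\Pi(p),\qquad\mu_\theta(p,z)=\mu_0(p,z)+\epsilon\varphi_s(p)\psi_j(z).$$
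Both $\Delta\Pi$ and $\epsilon\varphi_s\psi_j$ have norm at most $\kappa/2$. By Observation 2.2, all these means are realized by adversaries with Bernoulli feedback, and they take values in $[1/4,3/4]$.

The regret under $\mu_0$ is at least $\Delta\,\mathbb E_0\sum_t\Pi(p_t)$. Suppose this is at most $\epsilon T$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the history. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le6(u-v)^2$ for $v\in[1/4,3/4]$. The chain rule, together with (3), (4) and $\sum_j\psi_j^2\le1$, gives
$$\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le6\epsilon^2\,\mathbb E_0\sum_t\big(2+2nA^2\Pi(p_t)\big)\le18\epsilon^2T\le\frac{nQ}8.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $1/4$ on average over $\theta$.

The sets $U_\theta=\{\zeta_s>0\}\times\{\psi_j>0\}$ are disjoint. Let $T_\theta$ count the rounds played in $U_\theta$. The average of $\mathbb E_\theta T_\theta$ is at most $T/(nQ)+T/4\le T/2$, so we can fix $\theta$ with $\mathbb E_\theta T_\theta\le T/2$. By (3) and $\epsilon A\le\Delta$,
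$$\mu_\theta\le\tfrac12+\epsilon\mathbf 1_{U_\theta}.$$
The value $1/2+\epsilon$ is attained when $p=s$ and $z$ is the peak of $\psi_j$. So the regret under $\mu_\theta$ is at least $\epsilon T/2$.

Thus either the null or some alternative forces regret at least $\epsilon T/2$. Since $Q\le2Q_0$,
$$\frac{\epsilon T}2\ge\frac{\kappa T}{16WQ_0}\ge\frac1{34}\Big(\frac{\kappa n}W\Big)^{1/3}T^{2/3}.\qquad∎$$

**Theorem 4.3.** *Let $d\ge3$, $k\ge2$ and $\sigma>1$. For all $T\ge T_0(d,\sigma)$, every bandit learner has regret at least $T^{2/3}\,2^{\sqrt{d\log_2T}/100}$ against some i.i.d. adversary.*

*Proof.* Let $q=\lfloor(d-1)/2\rfloor\ge d/4$. Take the $q$-th Cartesian power of the set in Lemma 4.1, and append a zero coordinate if $d$ is even. Products of the functions $\varphi_s$ show that this set meets the hypotheses of Lemma 4.2 with
$$n=(N/2)^q,\qquad W=(40m^2)^q,\qquad\rho=\frac1{16N}.$$
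In particular, $n/W=(2^g/80)^q$.

For large $g$ we have $n,W\le N^q$ and $N\le2^{7g^2}$. The right side of (2) is then at most $\kappa^{-2}d^616^{3d}N^{9d}\le2^{64dg^2}$. So we may take $g=\lfloor\sqrt{(\log_2T)/(64d)}\rfloor$. Lemma 4.2 gives regret at least
$$T^{2/3}\,2^{\sqrt{d\log_2T}/96-O_{d,\sigma}(1)},$$
which proves the theorem for $k=2$.

For $k>2$, put $\sigma'=\sigma^{1/2}$ and note that the extra cuts must not disturb the functions just constructed. Use the $k=2$ adversaries for $\sigma'$, and on each axis draw the $k-1$ cuts independently from the distribution prescribed for the single cut. Choose a rank uniformly from $\{1,\dots,k-1\}$, and let the table depend on that axis only through the cut of this rank. An order statistic of uniformly random rank has the prescribed distribution, so $f_t$ has the same law as before. ∎

The last paragraph shows that any adversary with $k=2$ can be simulated with larger $k$. This also justifies the use of a single cut per axis in Theorem 3.1.

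### 4.3 Upper Bound in Two Dimensions

**Theorem 4.4.** *For $d=2$, there is a bandit learner with regret $O\big((k\sigma)^{2/3}T^{2/3}\log^2(k\sigma T)\big)$.*

*Proof.* Put $\lambda=k\sigma$. Let $n=2^L$ be the least power of two with $n\ge\lambda^{4/3}T^{1/3}$, and put $\eta=4\lambda^2/n$.

The alternating sum of $f_t$ over the corners of a rectangle is at most $2$ in absolute value. It vanishes unless both sides of the rectangle are cut. By independence of the cuts,
$$|\mu_t(u,v)-\mu_t(u',v)-\mu_t(u,v')+\mu_t(u',v')|\le\eta\quad\text{whenever }|u-u'|\,|v-v'|\le2/n.\tag{5}$$
Averages of the functions $\mu_t$ also satisfy (5).

*Reduction to a prior.* The learner plays in $\mathcal G_n$ and replaces each observation by a Bernoulli bit with mean $f_t(x_t)$. By Observation 2.1, it suffices to bound $\mathbb E\sum_t(\mu_t(x^*)-\mu_t(x_t))$, where $x^*$ maximizes $\sum_t\mu_t$ on $\mathcal G_n$. There are finitely many deterministic policies that use these bits. By the minimax theorem, it is enough to prove the bound when the adversary is drawn from an arbitrary known prior with finite support.

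Fix a round $t$ and condition on the history. Let $\bar\mu$ be the posterior mean of $\mu_t$, and let $\bar\mu+e_s$ be its posterior mean given also that $x^*=s$. Then $e_s$ satisfies (5) with $2\eta$ in place of $\eta$. Define the gap $\gamma=\max_{\mathcal G_n}\bar\mu-\bar\mu$, which is nonnegative on the grid.

*Reconstruction from points with small gaps.* In each dyadic rectangle of area $1/n$, fix a grid point that maximizes $\bar\mu$. For $s=(s_1,s_2)\in\mathcal G_n$ and $0\le j\le L$, let $(u_j,v_j)$ be the point fixed in the rectangle of width $2^{-j}$ and height $2^{j-L}$ that contains $s$. Then $v_0=s_2$ and $u_L=s_1$.

Apply (5) for $e_s$ to the rectangles with corners $\{s_1,u_j\}\times\{v_j,v_{j+1}\}$, and sum over $j<L$. The terms with first coordinate $s_1$ telescope, giving
$$e_s(s)\le\sum_{j=0}^Le_s(u_j,v_j)-\sum_{j=0}^{L-1}e_s(u_j,v_{j+1})+2L\eta.\tag{6}$$

Each of the $J=2L+1$ points $x$ on the right satisfies
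$$\gamma(x)\le2\gamma(s)+\eta.\tag{7}$$
Indeed, $\gamma(u_j,v_j)\le\gamma(s)$ by construction. For the other points, apply (5) for $\bar\mu$ to $\{u_j,u_{j+1}\}\times\{v_j,v_{j+1}\}$ and use $\gamma(u_{j+1},v_j)\ge0$.

Let $Y$ be the set of all these points as $s$ varies. There are $n$ rectangles of each shape, and each meets two rectangles of the next shape. Hence $|Y|\le(L+1)n+2Ln\le4Ln$.

*The policy.* Give each $x\in Y$ probability $1/(|Y|+\theta\gamma(x))$, for a parameter $\theta>0$. Add the remaining probability to a maximizer of $\bar\mu$. Call this distribution $q$, and draw $x_t$ from it. Then $\mathbb E_q\gamma\le|Y|/\theta$.

For each point $x$ on the right of (6), the AM–GM inequality and (7) give
$$|e_s(x)|\le\frac{J\theta}2q(x)e_s(x)^2+\frac1{2J\theta q(x)}\le\frac{J\theta}2\mathbb E_qe_s^2+\frac{|Y|}{2J\theta}+\frac{2\gamma(s)+\eta}{2J}.$$
Substituting in (6), we obtain
$$e_s(s)-\gamma(s)+\mathbb E_q\gamma\le J\eta+\frac{3|Y|}{2\theta}+\frac{J^2\theta}2\mathbb E_qe_s^2.$$

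Average this over the posterior law of $s=x^*$. The left side becomes the conditional expectation of $\mu_t(x^*)-\mu_t(x_t)$. By Pinsker's inequality, the average of $\mathbb E_qe_s^2$ is at most half the information about $x^*$ gained in round $t$. The expected total information is at most $\ln n^2\le2L$. Summing over the rounds gives the bound
$$\frac{4J\lambda^2T}n+\frac{6LnT}\theta+\frac{J^2L\theta}2.$$
With $\theta=\sqrt{nT}/L$, this is $O(L\lambda^2T/n+L^2\sqrt{nT})=O(\lambda^{2/3}T^{2/3}L^2)$. ∎
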